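# Tuning CqBoost on Decision Stumps: Exponential Paths and a Threshold Between Two and Three Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

CqBoost [Roy et al., 2016] optimizes the $\mathcal C$-bound of a majority vote by prescribing the first moment $\mu$ of the margin and minimizing the second. We ask how the resulting classifier can depend on $\mu$ when the voters are decision stumps. With $m$ examples and only two attributes, its empirical risk can swing $2^{\Omega(m)}$ times between almost zero and almost the $\mathcal C$-bound, and finding a good $\mu$ in a given interval is NP-hard. Exponentially many different votes also arise on i.i.d. samples. With two attributes, a polynomial grid nevertheless reproduces every vote up to a small error in the margins. With three, this fails: the path can evaluate any Boolean circuit on all its inputs and display the outputs with margins proportional to $\mu$. The lower bounds also apply to the Lasso with stump features.

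## 1 INTRODUCTION

The $\mathcal C$-bound of Lacasse et al. [2006] controls the risk of a majority vote through two moments of its margin. MinCq [Laviolette et al., 2011] turns this bound into a quadratic program in which the first moment $\mu$ is a hyperparameter. CqBoost [Roy et al., 2016] solves a relaxation of that program by column generation and obtains sparse votes. In its experiments, the voters are decision stumps and $\mu$ is chosen among 15 values.

What can happen between two such values? For general real-valued data, the regularization paths of the SVM and of the Lasso can have exponentially many pieces [Gärtner et al., 2012, Mairal and Yu, 2012]. Those examples rely on finely tuned numbers, and a small Gaussian perturbation of the design makes the Lasso path polynomial [Li and Singer, 2018]. Stumps leave no numbers to tune, since all votes and labels are $\pm1$ and only the order of the attribute values matters. With one attribute, the path has linearly many pieces. One might expect a few attributes to be harmless as well.

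We show that two attributes already give the worst possible behavior. The risk can alternate exponentially often between the two extremes that the $\mathcal C$-bound allows (Theorem 2). The number of different sets of selected stumps can be exponential even on random samples (Theorem 3). It is NP-hard to tell whether an interval of values of $\mu$ contains a vote of risk at most $0.01$ or only votes of risk at least $0.99$ (Theorem 4).

If very small margins are disregarded, a threshold appears. With two attributes, a polynomial grid suffices (Theorem 1). With three, no polynomial grid does, and tuning remains NP-hard (Theorem 5).

Section 2 relates CqBoost to the Lasso, and Section 3 proves the guarantee for grid search. Sections 4 and 5 build samples on which the optimal vote carries out a prescribed computation. Section 6 derives the lower bounds, Section 7 discusses earlier work, and Section 8 concludes.

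## 2 THE $\mathcal C$-BOUND, CQBOOST AND THE LASSO

The input space is $\mathcal X=\prod_{j=1}^d\{1,\dots,n_j\}$, with $n_j\ge2$, and $x[j]$ denotes attribute $j$ of $x$. The voters are the stumps
$$h_{j,t}(x)\triangleq\operatorname{sgn}\big(x[j]-t-\tfrac12\big),\qquad 1\le t<n_j,$$
and their negatives. A sample $S$ consists of $m$ examples $(x_k,y_k)\in\mathcal X\times\{-1,+1\}$, possibly repeated.

A distribution $Q$ on the voters defines the vote $f_Q(x)\triangleq\mathbf E_{h\sim Q}h(x)$ and the margins $y_kf_Q(x_k)$. Let $\mu_1(Q)$ and $\mu_2(Q)$ be the first two empirical moments of the margin, and let $R_S(Q)$ be the fraction of nonpositive margins. When $\mu_1(Q)>0$, the $\mathcal C$-bound reads
$$R_S(Q)\le\mathcal C_S(Q)\triangleq1-\mu_1(Q)^2/\mu_2(Q).$$

Let $\mu^*$ be the largest first moment of a single voter. For $0<\mu\le\mu^*$, CqBoost run to optimality solves
$$\min_Q\ \mu_2(Q)\quad\text{subject to}\quad\mu_1(Q)\ge\mu.\tag{1}$$
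(We read its margin constraint as a lower bound, since the zero vote would otherwise be optimal.) Write $Q_\mu$ for any solution and $f_\mu$ for its vote. By strict convexity, all solutions have the same margins on $S$.

**Definition 1.** *A point $x$ is* determined *by $S$ if there are coefficients $a_k$ such that $h(x)=\sum_ka_kh(x_k)$ for every voter $h$.*

At a determined point, $f_\mu(x)$ is the same for all solutions. None of our results depends on how ties are broken.

The combinations $F=\sum\beta_{j,t}h_{j,t}$ are exactly the additive functions $F(x)=\sum_jF_j(x[j])$ with $F_j(1)+F_j(n_j)=0$. Moreover, $\|\beta\|_1=\frac12\sum_j\mathrm{TV}(F_j)$, where TV is the total variation. For $\lambda>0$, the Lasso is
$$\min_\beta\ \tfrac12\sum_k\big(y_k-F(x_k)\big)^2+\lambda\|\beta\|_1.\tag{2}$$

We use the following standard facts [see Tibshirani, 2013]. Let $\mathbf H$ be the matrix of stump outputs on $S$. Then $\beta$ is optimal if and only if $\mathbf H^\top(\mathbf y-\mathbf H\beta)\in\lambda\,\partial\|\beta\|_1$. The fitted vector $\mathbf F=\mathbf H\beta$ and the norm $s=\|\beta\|_1$ are unique and continuous in $\lambda$, and $s$ is nonincreasing.

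**Lemma 1.** *On an interval of values of $\lambda$ where $s>0$, put $\mu(\lambda)\triangleq\mathbf y^\top\mathbf F/(ms)$.*

*(a) The solutions of (1) at $\mu(\lambda)$ are exactly the distributions that put mass $|\beta_i|/s$ on $\operatorname{sgn}(\beta_i)h_i$, where $\beta$ solves (2). Their votes are $F/s$.*

*(b) The function $\mu(\lambda)$ is continuous and nondecreasing, and $\lambda/m\le\mu(\lambda)<1/s$.*

*(c) If solutions at $\lambda$ and $\lambda'$ have the same sign pattern, then $\mathbf F$ is affine on $[\lambda,\lambda']$.*

*Proof.* Each $Q$ has signed weights $\beta_Q$ with $\|\beta_Q\|_1\le1$. The objective of (2) at $s\beta_Q$ is at most
$$\tfrac m2-sm\,\mu_1(Q)+\tfrac12s^2m\,\mu_2(Q)+\lambda s,$$
with equality exactly when $\|\beta_Q\|_1=1$. A normalized Lasso solution therefore minimizes $\mu_2/2-\mu_1/s$, so it solves (1) at $\mu(\lambda)$. Any other solution $Q$ of (1) has the same moments, so the displayed quantity equals the minimum of (2). Hence $\|\beta_Q\|_1=1$ and $s\beta_Q$ solves (2). This proves (a).

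The first moment of a minimizer of $\mu_2/2-\mu_1/s$ is nondecreasing in $1/s$, and thus in $\lambda$. The optimality condition gives $\mathbf y^\top\mathbf F=\|\mathbf F\|^2+\lambda s$. This implies $\mathbf y^\top\mathbf F\ge\lambda s$ and $\|\mathbf F\|<\sqrt m$, which proves (b). For (c), convex combinations of the two solutions satisfy the optimality condition. $\square$

## 3 A GUARANTEE FOR GRID SEARCH

Training margins always vary slowly with $\mu$. With two attributes, so do the votes at all determined points.

**Theorem 1.** *For every $d$ and all $0<\mu<\mu'\le\mu^*$,*
$$\sum_k\big(f_\mu(x_k)-f_{\mu'}(x_k)\big)^2\le2m^2(\mu'-\mu).$$
*If $d=2$, then every determined point $x$ satisfies $|f_\mu(x)-f_{\mu'}(x)|\le\sqrt{8m^3(\mu'-\mu)}$.*

*Proof.* The margin vector of $Q_\mu$ is the point of least norm in a convex set that contains the margin vector of $Q_{\mu'}$. The sum is therefore at most $m(\mu_2(Q_{\mu'})-\mu_2(Q_\mu))$.

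Starting from $Q_\mu$, move mass from suboptimal voters to a voter of first moment $\mu^*$ until $\mu_1\ge\mu'$. Distinct first moments of voters differ by at least $2/m$, so a mass of at most $m(\mu'-\mu)/2$ is moved. Each margin changes by at most $m(\mu'-\mu)$, and its square by at most twice that. This proves the first inequality.

For $d=2$, form a graph whose vertices are the values of the two attributes. Each example is an edge, and so is $x$. For each $j$, add an edge between the values $1$ and $n_j$ to represent the relation $F_j(1)+F_j(n_j)=0$. The point $x$ is determined exactly when its unsigned incidence vector lies in the span of those of the other edges.

A minimal dependence among such vectors is an even cycle, or two odd cycles joined by a possibly trivial path. Up to scale, its coefficients are $\pm1$ on the cycles and $\pm2$ on the path [Zaslavsky, 1982]. We can thus take $|a_k|\le2$ in Definition 1, and the Cauchy-Schwarz inequality finishes the proof. $\square$

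With two attributes, a grid of mesh $\theta^2/(8m^3)$ therefore reproduces every vote to within $\theta$ at all determined points.

## 4 SAMPLES THAT ACT AS ELECTRICAL WIRINGS

A value of $F_j$ that lies between a low neighbor and a high neighbor can move without changing the total variation. Two adjacent values in that position are charged only if they are out of order. These observations let us embed a small optimization problem in (2).

**Definition 2.** *A* wiring *consists of:*

- *nodes, each with a type in $\{1,\dots,d\}$;*
- *rows $r$, each made of one node of every type, with a label $y_r=\pm1$ and a multiplicity $c_r>0$;*
- *diodes, which are disjoint ordered pairs of nodes of type 1;*
- *two nodes $p,p'$ of type 1 that belong to no diode.*

*The energy of an assignment $v$ of real potentials to the nodes is*
$$E_\lambda(v)\triangleq\tfrac12\sum_rc_r\Big(y_r-\sum_{a\in r}v_a\Big)^2+\lambda(v_p-v_{p'})+\lambda\sum_{\text{diodes }(a,b)}(v_a-v_b)_+ .$$

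We turn a wiring with $d\in\{2,3\}$ into a sample. For each attribute $j$, first create $d-1$ *spare* nodes, one of each type other than $j$.

To order the values of attribute $j$, lay out an even number of *posts*, at least six, alternately low and high and starting with a low one. Each gap between consecutive posts receives nothing, one node outside the diodes, or one diode $(a,b)$ with $a$ on the side of the low post. In attribute 1, the nodes $p$ and $p'$ replace the second and fifth posts, and the four gaps next to them stay empty. Every node of type $j$, spare or not, is placed once.

Each row now gives $c_r$ identical examples. Each remaining post $z$ of attribute $j$ gives 50 copies of the point formed by $z$ and the spare nodes created for $j$. Their label is $\sigma_z=-1$ for a low post and $\sigma_z=+1$ for a high one. The posts add $O(1)$ examples per node.

An *$\eta$-reweighting* multiplies the multiplicity of each distinct example by a real factor in $[1-\eta,1+\eta]$. Lemma 1 applies unchanged to weighted samples, with $m$ the total weight.

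**Lemma 2.** *Let $0<\lambda\le4$, and consider an $\eta$-reweighting with $\eta\le1/5$. If the reweighted energy has a minimizer $v$ with all $|v_a|\le7/8$, then (2) has a nonzero solution such that $F_j(a)=v_a$ for every node $a$ of the wiring, where $j$ is the type of $a$.*

*Proof.* Consider a gap of attribute $j$ with low end $z$ and high end $z'$. The variation across it is at least $F_j(z')-F_j(z)$. If it holds a diode $(a,b)$, we may add $2(F_j(a)-F_j(b))_+$ to this bound. Equality holds when $F_j(z)\le F_j(z')$ and the values in the gap lie between these two.

Summing over the gaps, the objective of (2) is at least the energy of the node values plus, for each $j$, the term
$$\sum_z\Big[\tfrac12c_z\big(\sigma_z-F_j(z)-\gamma_j\big)^2+\sigma_z\lambda_zF_j(z)\Big].\tag{3}$$
Here $z$ ranges over the remaining posts, $c_z\ge40$ is the multiplicity, and $\gamma_j$ is the sum of the values of the spare nodes created for $j$. The coefficient $\lambda_z$ is $\lambda/2$ at the two end posts and $\lambda$ elsewhere.

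Since $\sum_z\sigma_z\lambda_z=0$, the term (3) depends only on the numbers $F_j(z)+\gamma_j$. It is minimal when they equal $\sigma_z(1-\lambda_z/c_z)$. Choose $\gamma_j$ so that the values of the two end posts sum to zero, and split it equally among the spare nodes. Then $|\gamma_j|\le1/40$ and
$$\sigma_zF_j(z)\ge1-\tfrac1{10}-\tfrac1{40}=\tfrac78 .$$
Give the nodes of the wiring their values $v_a$. The resulting $F$ is a combination of stumps, minimizes the lower bound, and attains it. $\square$

For $d=2$, a *resistor* of conductance $c$ between type-1 nodes $a$ and $b$ consists of a new type-2 node $e$ and the rows $(a,e)$ and $(b,e)$, each with label $+1$ and multiplicity $2c$. Minimizing over $v_e$ leaves the energy $\frac c2(v_a-v_b)^2$. Changing the second label to $-1$ gives a *battery* from $a$ to $b$, with energy $\frac c2(v_a-v_b-2)^2$. An $\eta$-reweighting multiplies each conductance by a factor in $[1-\eta,1+\eta]$.

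## 5 WIRINGS THAT EVALUATE NETWORKS

Let clip denote coordinatewise truncation to $[0,1]$. A *network* of width $w$ and depth $n$ is a sequence of maps $N_j(t)=\operatorname{clip}(A_jt+b_j)$ on $\mathbb R^w$, whose coefficients are integers of absolute value at most 12.

Add a reference coordinate, numbered 0, and define linear maps on $\mathbb R^{w+1}$ by
$$W_{2j-1}(\rho,z)\triangleq\big(\rho,\ \rho(\mathbf 1-b_j)-A_jz\big),\qquad W_{2j}(\rho,z)\triangleq(\rho,\ \rho\mathbf 1-z).$$
Their entries are at most 13 in absolute value. For $\rho>0$,
$$\big(W_{2j}(W_{2j-1}(\rho,\rho t))_+\big)_+=\rho\,(1,N_j(t)).\tag{4}$$

Given an integer $K$, the wiring of the network has type-1 nodes $(l,i,\sigma)$, with layer $0\le l\le2n$, coordinate $0\le i\le w$ and sign $\sigma=\pm$. They are connected as follows.

- Any two nodes of the same layer are joined by a resistor of conductance $K$.
- The nodes $(l,i,\sigma)$ and $(l-1,i',\sigma')$ are joined by a resistor of conductance $14+\sigma\sigma'(W_l)_{ii'}$.
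- For $l\ge1$, each pair $((l,i,-),(l,i,+))$ is a diode.
- A battery of conductance 1 goes from $(0,0,+)$ to $(0,0,-)$.
- The special nodes are $p=(0,1,-)$ and $p'=(0,1,+)$.

The sample has $O(nw^2K)$ examples. The signal shrinks by a factor of about $G\triangleq(w+1)K$ at each layer, so a layer hardly disturbs its predecessor. Define $\rho_j\in\mathbb R$ and $t_j\in\mathbb R^w$ by
$$\rho_j\,(1,t_j)_i\triangleq\tfrac12G^{2j+1}\big(v_{2j,i,+}-v_{2j,i,-}\big).$$
The *target values* are $\tau_0\triangleq(\lambda/2,0,\dots,0)$ and $\tau_j\triangleq N_j(t_{j-1})$. Put $\rho_{-1}\triangleq1$.

**Lemma 3.** *There is a polynomial $P$ with the following property. Let $0<\delta\le1/14$, $K\ge P(w)/\delta$ and $\eta\le\delta/P(w)$. Multiply each conductance by any factor in $[1-\eta,1+\eta]$. For $\lambda\in[2,4]$, the energy has a minimizer, continuous in $\lambda$, whose type-1 potentials are within $3/K\le1/100$ of $1/2$ and whose other potentials lie in $[-7/8,7/8]$. For $0\le j\le n$ and $1\le i,i'\le w$, it satisfies*
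$$\|t_j-\tau_j\|_\infty\le\delta,\qquad|\rho_j/\rho_{j-1}-1|\le\delta,\tag{5}$$
$$\Big|\frac{G^{2j+1}}{\rho_j}\big(v_{2j,i,+}-v_{2j,i',+}\big)-(\tau_{j,i}-\tau_{j,i'})\Big|\le2\delta.\tag{6}$$

*Proof.* All norms are maximum norms, and $O(\cdot)$ hides factors polynomial in $w$ and independent of $n$. Put $\zeta=\eta+1/K$.

Eliminate the type-2 nodes, and temporarily replace the diode penalties by the constraints $v_{l,i,+}\ge v_{l,i,-}$. The graph is connected. Once the mean of layer 0 is fixed at $1/2$, the minimizer is therefore unique and continuous in $\lambda$.

Let $u_l$ be the potentials of layer $l$ minus their mean. Truncating all later layers to the range of layer $l$ preserves the constraints and cannot increase the energy. By uniqueness, later potentials already lie in that range. In particular, the potential difference along any resistor between layers $l$ and $l+1$ is at most $2\|u_l\|$.

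*One layer.* Define $(\pi u)_i=(u_{i,+}-u_{i,-})/2$ and $(\iota z)_{i,\sigma}=\sigma z_i$. For $l\ge1$, the gradient of the energy in layer $l$ has three parts.

- The resistors inside the layer contribute $2Gu_l+O(\eta G\|u_l\|)$.
- Those to the next layer contribute $O(\|u_l\|)$.
- Those to the previous layer contribute $28(w+1)u_l-2\iota W_l\pi u_{l-1}+O(\eta\|u_{l-1}\|)$, plus a constant vector.

At the optimum the gradient equals $\iota\nu$, where $\nu\ge0$ and $\nu_i(\pi u_l)_i=0$. The vector $u_l$ and all vectors $\iota z$ have zero mean, so the constant vector is no larger than the error terms. Hence
$$2Gu_l=\iota\big(2W_l\pi u_{l-1}+\nu\big)+e_l,\qquad\|e_l\|=O(\zeta)\big(G\|u_l\|+\|u_{l-1}\|\big).$$
By complementarity, $2G\pi u_l$ and $\nu$ are the positive and negative parts of $2W_l\pi u_{l-1}+\pi e_l$. Thus $Gu_l$ is within $\|e_l\|$ of $\iota(W_l\pi u_{l-1})_+$. For small $\zeta$, this gives $G\|u_l\|=O(\|u_{l-1}\|)$, and then
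$$Gu_l=\iota(W_l\pi u_{l-1})_++O(\zeta\|u_{l-1}\|),\qquad\|\nu\|=O(\|u_{l-1}\|).\tag{7}$$

In layer 0 the gradient vanishes. It equals $2Gu_0-\iota(2,\lambda,0,\dots,0)+O(\zeta)(G\|u_0\|+1)$, so
$$Gu_0=\iota(1,\tau_0)+O(\zeta).\tag{8}$$

*Returning to the energy.* By (8), all type-1 potentials are within $\|u_0\|\le3/G$ of $1/2$. By (7), every multiplier is then $O(1/K)$, which is less than $\lambda$. The multipliers are therefore valid subgradients of the diode penalties, and our point minimizes $E_\lambda$. The eliminated potentials are within $1/100+\eta$ of $\pm1/2$.

*Iterating.* Let $U_j=G^{2j+1}u_{2j}$, so that $\pi U_j=\rho_j(1,t_j)$. We claim that $\rho_{j-1}>0$ and
$$\|U_j-\rho_{j-1}\,\iota(1,\tau_j)\|\le\tfrac\delta4\,\rho_{j-1}.\tag{9}$$
For $j=0$ this is (8). Since $\|\tau_j\|\le2$, inequality (9) implies
$$|\rho_j/\rho_{j-1}-1|\le\delta/4,\qquad\|U_j/\rho_j-\iota(1,\tau_j)\|\le\delta .$$
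These give (5), (6), $\rho_j>0$ and $\|U_j\|\le3\rho_j$. Two applications of (7), together with (4), yield $U_{j+1}=\rho_j\,\iota(1,\tau_{j+1})+O(\zeta\|U_j\|)$. This is (9) for $j+1$ when $P$ is large enough. $\square$

We now choose the network. Put $\xi_0=t_{0,1}-1$ and $\xi_j=t_{j,1}-t_{j,2}$ for $j\ge1$. The *folding network* has width 4 and targets
$$\tau_j=\operatorname{clip}\big(7\xi_{j-1}-1,\ \ 7\xi_{j-1}-5,\ \ 7\xi_{j-1}-4,\ \ 3-7\xi_{j-1}\big).$$
Its first two coordinates fold the unit interval. The last two record a bit and its negation.

**Lemma 4.** *For the folding network of depth $n$, under the hypotheses of Lemma 3, there are disjoint intervals $I_b\subseteq[2,4]$, indexed by $b\in\{0,1\}^n$, with two properties. On $I_b$, we have $(\tau_{j,3},\tau_{j,4})=(b_j,1-b_j)$ for all $1\le j\le n$. On $I_b$, the function $\xi_n$ takes a value at most $1/7$ and a value at least $6/7$.*

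*Proof.* By (5), $\xi_j$ is within $2\delta\le1/7$ of $T(\xi_{j-1})$, where $T(\xi)=\operatorname{clip}(7\xi-1)-\operatorname{clip}(7\xi-5)$. Also, $\xi_0\le\delta$ at $\lambda=2$ and $\xi_0\ge1-\delta$ at $\lambda=4$.

Suppose that the image of an interval under $\xi_{j-1}$ contains $[1/7,6/7]$. By continuity, one closed subinterval is mapped onto $[1/7,2/7]$ and another onto $[5/7,6/7]$. The pair $(\tau_{j,3},\tau_{j,4})$ is $(0,1)$ on the first and $(1,0)$ on the second. On each, $T(\xi_{j-1})$ takes the values 0 and 1, so the induction continues. $\square$

**Lemma 5.** *Given a Boolean circuit $g:\{0,1\}^n\to\{-1,+1\}^r$, one can build in polynomial time a network whose last map has two designated coordinates for each output. Under the hypotheses of Lemma 3, the differences $\Delta_1,\dots,\Delta_r$ of their targets satisfy:*

*(a) for every $b$, there is $\lambda\in[2,4]$ at which $\Delta=g(b)$;*

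*(b) for every $\lambda\in[2,4]$, there is $b$ such that $\Delta_i=-1$ whenever $g_i(b)=-1$.*

*Proof.* Use De Morgan's laws to write $g$ with binary AND and OR gates on literals, with $+1$ meaning true. Obtain the literals from the folding network. Implement AND by $\operatorname{clip}(3t+3t'-4)$ and OR by $\operatorname{clip}(3t+3t'-1)$. Carry a value forward by taking its OR with itself. Finally, send each output $t$ to the pair $\operatorname{clip}(3t-1,\,2-3t)$.

Each value is within $\delta\le1/14$ of a target in $[0,1]$. Hence an AND has target 0 if one input has target 0, and target 1 if both have target 1. The dual statements hold for OR. This proves (a) on $I_b$.

For (b), set $b_j=1$ exactly when $\xi_{j-1}\ge1/2$. Every literal that is false under $b$ then has target 0. By induction, so does every false gate. $\square$

## 6 LOWER BOUNDS FOR THE PATH OF CQBOOST

To turn the sign of a potential difference into a risk, we attach a *ring* to two nodes $a,a'$ of one layer. The ring has new type-1 nodes $z_1,\dots,z_\ell$ and new type-2 nodes $e_1,\dots,e_\ell$. With indices modulo $\ell$, it has rows $(z_i,e_i)$ labelled $+1$ and rows $(z_{i+1},e_i)$ labelled $-1$, all of multiplicity $Z$. Resistors of conductance 1 join $a$ to $z_1$ and $a'$ to $z_\ell$.

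Put $D_i=v_{z_i}-v_{z_{i+1}}$. The optimal potential of $e_i$ is $-(v_{z_i}+v_{z_{i+1}})/2$. Both rows through $e_i$ then have $yF=D_i/2$, and their energy is $\frac Z4(D_i-2)^2$. Since $\sum_iD_i=0$, the linear terms cancel and the ring acts as a cycle of resistors. This has three consequences.

- The ring adds a conductance of at most $1/2$ between $a$ and $a'$, whatever $Z$ is. Lemma 3 thus applies with $\eta=1/K$.
- The potentials $v_{z_i}$ lie between $v_a$ and $v_{a'}$. Lemma 2 thus applies, and $|yF|\le3/K$ on the ring.
- The differences $D_1,\dots,D_{\ell-1}$ have the sign of $v_a-v_{a'}$. A fraction $1-1/\ell$ of the ring is therefore correctly classified if $v_a>v_{a'}$, and misclassified if $v_a<v_{a'}$.

**Theorem 2.** *Let $0<c<1$ and $\epsilon>0$. There is a constant $\kappa$ such that, for every $n\ge1$, some sample of at most $\kappa n$ examples with two attributes admits values $\mu^{(1)}<\dots<\mu^{(2^n)}$ with*
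$$R_S(Q_{\mu^{(i)}})\le\epsilon\ \text{ for odd }i,\qquad R_S(Q_{\mu^{(i)}})\ge c-\epsilon\ \text{ for even }i,$$
*while $|\mathcal C_S(Q_\mu)-c|\le\epsilon$ for all $\mu\in[\mu^{(1)},\mu^{(2^n)}]$.*

*Proof.* Wire the folding network of depth $n+1$, with $\delta=1/14$. Attach a ring to the positive nodes of coordinates 3 and 4 in the last layer. Add one padding row on two new nodes, with label $+1$ and multiplicity $Z'$. Potentials $1/2$ fit this row exactly.

Fix a small $\epsilon'>0$ and take $K,\ell\ge1/\epsilon'$. Outside the ring and the padding, the sample has $O(n)$ examples, a number independent of $Z$ and $Z'$. We can thus choose $Z,Z'=O(n)$ so that the ring and the padding make up fractions within $\epsilon'$ of $c$ and $1-c$.

For $\lambda\in[2,4]$, the quantity $yF$ equals 1 on the padding, is $O(\epsilon')$ on the ring, and is at most 3 in absolute value elsewhere. Its first two moments are both $1-c+O(\epsilon')$. The $\mathcal C$-bound is invariant under scaling, so it is within $\epsilon$ of $c$ when $\epsilon'$ is small.

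The construction in Lemma 4 gives $2^n$ disjoint intervals, each containing subintervals for both values of the last bit. By (6), each of them contains values of $\lambda$ with either sign of $v_a-v_{a'}$. The corresponding risks are $O(\epsilon')$ and at least $c-O(\epsilon')$. Go through the intervals from left to right, choose the signs alternately, and apply Lemma 1. Consecutive choices have different margins, so the values of $\mu$ increase strictly. $\square$

The ring needs exactly equal multiplicities. The folding does not, so it survives sampling. The *support* of $Q$ is the set of voters to which it gives positive mass.

**Theorem 3.** *There is a constant $\kappa$ such that, for every $n\ge1$, there is a distribution $D$ on examples with two attributes and noise-free labels with the following property. For $0<\alpha<1$ and $m\ge\kappa n\ln(2n/\alpha)$, with probability at least $1-\alpha$ over $S\sim D^m$, the distributions $Q_\mu$ have at least $2^{n-1}$ different supports. The same conclusion holds for a fixed sample of at most $\kappa n$ examples.*

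*Proof.* Wire the folding network of depth $n$, with $\delta=1/14$ and constant $K$ and $\eta$. This gives a sample $S_0$ of $m_0=O(n)$ examples in which no point has two labels. Consider any $\eta$-reweighting of $S_0$.

The two nodes of a coordinate are joined by a resistor, so their potential difference is a difference of two fitted values. Hence $\xi_n$ is a ratio of linear functions of $\mathbf F$, with positive denominator.

By Lemma 1, $\mathbf F$ is affine on the convex hull of the values of $\lambda$ at which $Q_{\mu(\lambda)}$ has a given support. On that interval $\xi_n$ is monotone, with values in $[-1/7,8/7]$. These intervals cover $[2,4]$, where the total variation of $\xi_n$ is at least $\frac57\,2^n$ by Lemma 4. There are thus at least $\frac59\,2^n$ supports.

Let $D$ be uniform on $S_0$, counting repetitions. By Chernoff's bound, all counts in $S$ are within a factor $1\pm\eta$ of their means, except with probability at most $2m_0\exp(-\eta^2m/(3m_0))$. Problem (1) depends only on relative multiplicities, so the first part applies. $\square$

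When every attribute value occurs in the sample, two attributes give fewer than $4m$ voters and hence at most $2^{4m}$ supports. The worst case is therefore $2^{\Theta(m)}$.

**Theorem 4.** *Fix $0<\epsilon<1/2$. Given a sample with two attributes and an interval $J$ with rational endpoints, it is NP-hard to distinguish between the following cases:*

- *some $\mu\in J$ has $R_S(Q_\mu)\le\epsilon$;*
- *every $\mu\in J$ has $R_S(Q_\mu)\ge1-\epsilon$.*

*Proof.* Given a Boolean circuit with one output, wire the network of Lemma 5 with $\delta=1/14$. Attach a ring with $\ell\ge2/\epsilon$ to the positive nodes of the two output coordinates. Choose $Z$ so that the ring is at least a fraction $1-\epsilon/2$ of the sample.

The sample has polynomial size. The endpoints of $J=[\mu(2),\mu(4)]$ are rational and can be computed in polynomial time by convex quadratic programming [Kozlov et al., 1980]. By Lemma 1, $\mu(\cdot)$ maps $[2,4]$ onto $J$.

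By Lemma 5 and (6), a satisfiable circuit gives $v_a>v_{a'}$ for some $\lambda$, which is the first case. An unsatisfiable circuit gives $v_a<v_{a'}$ for every $\lambda$, which is the second. $\square$

The margins that change sign in Theorems 2 and 4 are exponentially small, consistently with Theorem 1. A third attribute can amplify them at points outside the sample.

**Theorem 5.** *Given a Boolean circuit $g:\{0,1\}^n\to\{-1,+1\}^r$, one can construct in polynomial time a sample with three attributes, determined points $x'_1,\dots,x'_r$, and an interval $J\subseteq[2/m,1]$ such that:*

*(a) for every $b$, some $\mu\in J$ has $g_i(b)f_\mu(x'_i)>\mu/50$ for all $i$;*

*(b) for every $\mu\in J$, there is $b$ such that $f_\mu(x'_i)<-\mu/50$ whenever $g_i(b)=-1$.*

*For some inverse-polynomial $\eta$, statements (a) and (b) also hold for every $\eta$-reweighting, with an interval that depends on the reweighting.*

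*Proof.* Let $L$ be the depth of the network of Lemma 5. Wire it with $\delta=1/(14(L+1))$, so that $13/14\le\rho_L\le1.08$. Extend all its rows by a common type-3 node of potential 0. This does not change the minimum energy, because the type-2 nodes can absorb that potential.

A *square* on type-1 nodes $(a_1,a_2,a_3,a_4)$ consists of the rows
$$(a_1,e,z),\quad(a_2,e',z),\quad(a_3,e',z'),\quad(a_4,e,z'),$$
each of multiplicity 1, where $e,e'$ are new nodes of type 2 and $z,z'$ are new nodes of type 3. The alternating sum of any additive function over these rows is $F_1(a_1)-F_1(a_2)+F_1(a_3)-F_1(a_4)$. We will fit all squares exactly, so they leave the minimizer of the network unchanged.

*Amplification.* Fix an output, and let $a,o$ be the positive nodes of its two coordinates. Add a square on $(a^+,a,o,a)$ with all labels $+1$, where $a^+$ is new. With $\omega=v_a-v_o$, it is fitted by
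$$v_{a^+}=v_o+2\omega,\quad v_e=1-v_o-\omega,\quad v_{e'}=1-v_o,\quad v_z=-\omega,\quad v_{z'}=0.$$
Repeat this with $a^+$ in place of $a$, for a total of $q$ squares, where $1/32<2^qG^{-2L-1}\le1/16$. The number $q$ is polynomial. Call the last new node $a^*$. By (6), $|v_{a^*}-v_o|<1/10$ for all $\lambda\in[2,4]$. When $\Delta_i=\pm1$, we also have
$$\Delta_i\,(v_{a^*}-v_o)\ge\tfrac1{32}\cdot\tfrac{13}{14}\cdot\tfrac67>\tfrac1{50}.$$

*Reading the result.* Add a square on $(o,o',o,o')$ with labels $(+1,+1,+1,-1)$, where $o'$ is new. It is fitted by
$$v_{o'}=v_o-1,\qquad v_e=v_{z'}=-v_o/2,\qquad v_{e'}=v_z=1-v_o/2.$$
With the nodes of this last square, put $x'_i=(a^*,e,z')$. Then $F(x'_i)=v_{a^*}-v_o$.

For every additive function, the value at $x'_i$ is the value on the fourth row of this square, plus $F_1(a^*)-F_1(o)$, plus $F_1(o)-F_1(o')$. The resistor between $a$ and $o$ and the alternating sums express both differences as fixed combinations of values on rows. Hence $x'_i$ is determined.

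All potentials lie in $[-7/8,7/8]$, so Lemma 2 applies. Take $J=[\mu(2),\mu(4)]$. Lemma 1 gives $f_\mu(x'_i)=F(x'_i)/s$ with $1/s>\mu\ge2/m$, and Lemma 5 gives (a) and (b). Every step tolerates the reweightings allowed in Lemma 3. $\square$

Two consequences show that Theorem 1 does not extend to three attributes.

First, let $g$ output its input bits. The classifiers then shatter $n=m^{\Omega(1)}$ determined points with margins above $1/(25m)$. Reproducing every vote to that accuracy requires $2^{m^{\Omega(1)}}$ values of $\mu$, however they are chosen. With two attributes, $O(m^5)$ values suffice.

Second, let $g$ have one output. It is then NP-hard to tell whether a single determined validation point has margin above $1/(25m)$ for some $\mu\in J$, or margin below $-1/(25m)$ for all $\mu\in J$. With two attributes, grid search answers this in polynomial time.

## 7 RELATIONS WITH EARLIER WORK

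**Path complexity.** The closest results are those of Gärtner et al. [2012] for the SVM and of Mairal and Yu [2012], who show that a Lasso path with $p$ variables can have $(3^p+1)/2$ pieces. Klimm and Warode [2019] give exponential examples for parametric network equilibria. These constructions are free to choose their numerical data. We know of no earlier superpolynomial lower bound for stumps. Theorem 3 is compatible with the smoothed bound of Li and Singer [2018], because sampling changes the multiplicities of the rows of $\mathbf H$ and leaves their entries intact. Encoding a hard problem in a parametric path follows the spirit of Disser and Skutella [2015].

**One attribute.** Apart from the intercept, problem (2) is the fused lasso additive model of Petersen et al. [2016] without its group penalty. Suppose that $d=1$ and that every value occurs. After rescaling $F_1(1),\dots,F_1(n_1-1)$, the problem takes the form $\min_\phi\frac12\|z-\phi\|^2+\lambda\|A\phi\|_1$. Each column of $A$ has at most two nonzero entries, of equal magnitude, so $AA^\top$ is diagonally dominant. In that case, a dual coordinate that reaches its bound stays there as $\lambda$ decreases [Tibshirani and Taylor, 2011], and the path has $O(m)$ pieces. Two attributes are thus necessary for our lower bounds.

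**Approximate tuning.** Mairal and Yu [2012] also show that few values of the parameter suffice to approximate the objective. Ndiaye et al. [2019] obtain guarantees on the validation error under strong convexity. Theorem 5 shows what can go wrong without such an assumption. Akkerman et al. [2025] study the sensitivity of column generation boosters to their hyperparameters empirically.

**MDBoost.** Every vote in our constructions also solves MDBoost [Shen and Li, 2010], whose objective is $\frac{\vartheta}2(\mu_2-\mu_1^2)-\mu_1$ for a parameter $\vartheta>0$. Indeed, for $1/\vartheta=1/s-\mu$, its first-order condition at $Q_\mu$ coincides with that of $\mu_2/2-\mu_1/s$.

**Tools.** The correspondence between quadratic programs and resistor-diode networks goes back to Dennis [1959]. Representing a signed quantity by two nodes is the reduction of Gremban [1996], and repeated folding is familiar from Telgarsky [2016]. Scellier and Mishra [2023] approximate rectifier networks by resistive ones, using conductances that scale geometrically with depth. In a sample, that would cost exponentially many examples. Lemma 3 uses the same range of conductances in every layer and tolerates relative errors that do not shrink with depth. These two features give the linear sample size and the robustness to sampling.

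## 8 CONCLUSION

The dependence of CqBoost on $\mu$ changes twice as attributes are added. With one attribute the path has linearly many pieces. With two, it can have exponentially many and its risk is hard to minimize, although a polynomial grid captures its margins. With three, even predictions made with margins proportional to $\mu$ can encode arbitrary circuits.

These results concern the exact optimum of (1), and a solver with a fixed tolerance need not follow it. They also use a growing number of thresholds and values of $\mu$ that tend to zero. We leave open whether the same behavior occurs when $\mu$ is bounded below by a constant, and how many pieces the path has when the attributes are independent.
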